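\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,url}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newcommand{\pf}{{\bf Proof:} }
\newcommand{\done}{\hfill\IEEEQED}

\begin{document}

\title{A Characterization of Max-Min Fair Sharing in Heterogeneous Clouds with Placement Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which multi-resource sharing policies are possible in a cloud with heterogeneous servers, when each user reports a demand vector and the set of servers it can use. In our model, tasks and server classes are divisible, demands are positive, and a policy fixes the number of tasks of each user but leaves their placement free. Consider a policy that is Pareto optimal, population monotonic, and invariant under cloning all users. We prove that if it is truthful or envy-free, then it is max-min fair with respect to one fixed function of the demand vector. This holds on every input in which some servers are requested by nobody, and on all inputs under a weak continuity condition. Conversely, every such max-min policy has all these properties. The characterization determines, for every cloud, the best sharing incentive these policies can offer. With $n$ users it is exactly a fraction $n/(1+(n-1)K)$ of an equal split, where $K$ measures how much the server configurations differ in shape. Finally, we consider mechanisms that choose placements and are only required to be truthful and Pareto optimal. On clouds with four resources, they cannot guarantee a fraction $4/K$ in the worst case, for any $n\ge2$.
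\end{abstract}

\section{Introduction}
\label{sec:intro}

Dominant Resource Fairness (DRF) \cite{DRF} shares one server among users who need its resources in different proportions. It is truthful, envy-free, and Pareto optimal. It also provides {\em sharing incentive}: no user does worse than under an equal split. Datacenters, however, contain servers of many configurations, and many jobs can run on only some of them \cite{Choosy}.

Several extensions of DRF address this situation. Wang, Li, and Liang \cite{DRFH} propose DRFH, which equalizes dominant shares measured against the total capacity of the cloud. DRFH is truthful, envy-free, Pareto optimal, and population monotonic, but its sharing incentive is left to simulation. Task Share Fairness (TSF) \cite{TSF} handles placement constraints and uses a different measure of share. Later proposals measure shares separately on each server. They recover the equal-split guarantee, but lose Pareto optimality or truthfulness \cite{PSDSF,VDS}.

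Two questions remain behind these proposals. The first was raised for a single server in \cite{DRF}: must a truthful and efficient policy look like DRF? The second is whether the loss of sharing incentive comes from the particular designs or from server heterogeneity itself.

We answer both questions for {\em policies}, which decide how many tasks each user runs and leave the packing to the scheduler. Tasks and server classes are divisible, demands are positive, and both demands and constraints are reported by the users. Besides the properties proved for DRFH in \cite{DRFH}, we assume {\em cloning invariance}: replacing every user by $M$ copies gives each copy $1/M$ of the original's tasks.

Our main result is a characterization (Theorem~\ref{thm:main}). Suppose that a policy is Pareto optimal, population monotonic, cloning invariant, and either truthful or envy-free. Then there is a monotone homogeneous function $w$ such that the policy is max-min fair in the shares $x_iw(d_i)$, where user $i$ runs $x_i$ tasks of demand $d_i$. The function $w$ does not depend on the constraints, on the other users, or on the server being contested. The conclusion holds whenever some servers are requested by nobody, and on all inputs if the policy is continuous in a weak sense. Among continuous policies of this kind, DRFH and TSF are each singled out by one further requirement (Corollary~\ref{cor:unique}).

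The characterization reduces the second question to the choice of $w$. For every cloud, the best fraction of the equal split that these policies can guarantee to $n$ users is exactly $n/(1+(n-1)K)$ (Theorem~\ref{thm:si}). Here $K\ge1$ depends only on the server configurations, and $K=1$ only if they are all proportional. The optimum is attained by DRFH with a different reference server.

The loss persists when the additional assumptions are removed. Consider mechanisms that choose placements and are only required to be truthful and Pareto optimal. Over four-resource clouds of heterogeneity $K>1$, their best worst-case guarantee lies between $1/K$ and $4/K$ for every $n\ge2$ (Theorem~\ref{thm:general}). In particular, no positive fraction can be guaranteed on all clouds.

\section{Related Work}
\label{sec:related}

The closest characterization is that of Li and Xue \cite{LiXue}, who identify generalized egalitarian rules for Leontief users sharing a single pool. They assume consistency and resource monotonicity, both of which compare pools of different capacities. We keep the cloud fixed and use neither axiom. Thomson \cite{Thomson} characterizes the egalitarian bargaining solution using population monotonicity, on a domain of utility sets. The idea of replicating users to strengthen a no-envy condition goes back to Varian \cite{Varian}. On a single server, the four properties of DRF are shared by other mechanisms \cite{Bei}, whose welfare continues to be studied \cite{LouLuo}.

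Without placement constraints, Friedman {\em et al.}~\cite{CDRF} obtain sharing incentive on multiple servers from the Kalai--Smorodinsky solution. TSF \cite{TSF} extends this rule to constrained jobs, and its sharing incentive is stated for dedicated pools with suitably chosen user weights. We consider equal weights and the benchmark of Khamse-Ashari {\em et al.}~\cite{PSDSF,VDS}, in which every server is split evenly. Their per-server rule meets this benchmark. They show that it is truthful and Pareto optimal if users take turns on each server, but not Pareto optimal if users run side by side, as they do here.

The incentive properties of max-min rules under acceptability constraints are well understood \cite{BM,Choosy,KPS,TSF}. Section~\ref{sec:maxmin} adapts these arguments, and our contribution is the converse. Truthfulness, efficiency, and fairness are known to conflict when users may report an arbitrary value for each good \cite{AzizYe}, and under generalized assignment constraints \cite{Barman}. Our users are more restricted, since one demand vector applies to every server. If Pareto optimality is given up, the mechanism of Cole {\em et al.}~\cite{CGG} truthfully gives each user a $1/e$ fraction of its proportionally fair value.

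\section{System Model and Allocation Properties}
\label{sec:model}

In this section, we add placement constraints to the model of \cite{DRFH} and define the properties under study.

\subsection{Basic Setting}

The cloud has $m$ resources and a finite set $C\subset\mathbb R_{>0}^m$ of server configurations. The $N_c>0$ servers of {\em class} $c\in C$ are represented by a separate copy of the interval $[0,N_c)$. A subinterval $q$ of length $|q|$ has capacity $|q|c$. All intervals are half-open and have positive length. We write $\Omega$ for the whole cloud and $\bar c=\sum_cN_cc$ for its total capacity.

User $i$ reports a {\em demand vector} $d_i\in\mathbb R^m_{>0}$, which lists the resources needed by one task. It also reports a {\em constraint} $S_i\subseteq\Omega$, a nonempty finite union of intervals on which its tasks can run. Constraints may divide a class arbitrarily finely, which idealizes a cloud with many more servers than users. A {\em profile} $\theta$ is a finite set of users with their reports. It is {\em open} if some interval is requested by nobody.

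Tasks are divisible. The number of tasks of demand $d$ that fit into a bundle $a$ is
\[
\rho(a,d)=\min_r a_r/d_r .
\]
Running alone on a set $T$, a user with demand $d$ schedules $h(d,T)=\sum_c|T_c|\,\rho(c,d)$ tasks, where $T_c$ is the part of $T$ in class $c$.

\subsection{Resource Allocation}

A {\em placement} gives each user $i$ a nonnegative step function $y_i$ supported on $S_i$, such that $\sum_iy_i(\omega)d_i\le c$ at every point $\omega$ of class $c$. We write $y_i(T)=\int_Ty_i$, and call $x_i=y_i(S_i)$ the {\em throughput} of user $i$. Let $X(\theta)$ be the set of throughput vectors of placements.

A {\em cell} is a maximal set of points that belong to the same class and are requested by the same users. Averaging a placement over each cell preserves feasibility and throughputs. Hence $X(\theta)$ is a polytope.

\begin{definition}
Given $x\in X(\theta)$, user $j$ {\em occupies} a set $T$ if $y_j(T)>0$ in some placement of $x$. User $j$ {\em blocks} user $i\ne j$ if it occupies $S_i$. It does so {\em on class $c$} if it occupies the part of $S_i$ in that class.
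\end{definition}

By averaging, a user that occupies a cell occupies every interval in it.

\subsection{Policies and Desirable Properties}

A {\em policy} $F$ assigns a vector $F(\theta)\in X(\theta)$ to every profile. Any placement of this vector may be used, just as DRFH may use any optimal solution of its linear program. The properties below must therefore hold for every placement. We write $x=F(\theta)$.

{\em Pareto optimality:} No other vector $x'\in X(\theta)$ satisfies $x'\ge x$.

{\em Envy-freeness:} For all users $i,j$ and every placement $y$ of $x$, we have $x_i\ge\rho(d_j,d_i)\,y_j(S_i)$.

{\em Truthfulness:} Let $\theta'$ result from user $i$ reporting $(d_i',S_i')$ instead of $(d_i,S_i)$. Every placement $y'$ of $F(\theta')$ satisfies
\begin{equation}
\label{eq:truth}
x_i\ge\rho(d_i',d_i)\,y_i'(S_i).
\end{equation}

{\em Population monotonicity:} Removing a user lowers the throughput of no remaining user.

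{\em Cloning invariance:} Let $M\theta$ be any profile obtained by replacing every user by $M\ge1$ arbitrarily named users with the same report. Each clone of user $i$ has throughput $x_i/M$.

{\em Continuity:} Let $\theta^\epsilon$ be obtained by deleting the last $\epsilon$ fraction of every cell from all constraints. Then $F(\theta^\epsilon)\to F(\theta)$ as $\epsilon\to0$.

{\em Sharing incentive:} An equal split of every server among $n$ users gives user $i$ a throughput of $h(d_i,S_i)/n$. The {\em sharing ratio} $\alpha_n(F)$ is the infimum of $nx_i/h(d_i,S_i)$ over all users in all $n$-user profiles. Sharing incentive means that this quotient is at least 1.

\section{Max-Min Policies and Their Properties}
\label{sec:maxmin}

We now describe the family of policies that appears in the characterization.

\begin{definition}
A {\em share function} is a map $w:\mathbb R^m_{>0}\to\mathbb R_{>0}$ that is nondecreasing and satisfies $w(td)=tw(d)$ for $t>0$. Equivalently,
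\begin{equation}
\label{eq:share}
w(d')\ge\rho(d',d)\,w(d)\quad\text{for all }d,d'.
\end{equation}
The {\em share} of user $i$ is $g_i=x_iw(d_i)$. The {\em max-min policy} $F^w$ lexicographically maximizes the vector of shares, sorted in increasing order, over $X(\theta)$.
\end{definition}

By \eqref{eq:share}, share functions are continuous. DRFH, extended to constraints, uses $w(d)=\max_rd_r/\bar c_r$. TSF uses $w(d)=1/h(d,\Omega)$.

As an example, take the two servers of \cite{DRFH}, with capacities $(2,12)$ and $(12,2)$, and users with demands $(0.2,1)$ and $(1,0.2)$. Suppose that both users are confined to the first server. DRFH and TSF give each user $5/3$ tasks, although user 1 could run 5 tasks on half of that server.

Call $x\in X(\theta)$ {\em balanced} if it is Pareto optimal and $g_j\le g_i$ whenever $j$ blocks $i$. Every lexicographic maximizer is balanced. Indeed, demands are positive, so a user who blocks $i$ can always transfer a little throughput to $i$.

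\begin{lemma}
\label{lem:compare}
Let $\theta'$ contain all users of $\theta$ with the same reports, except that user $i$ may report $(d_i',S_i')$. If $x$ and $x'$ are balanced for $\theta$ and $\theta'$, then \eqref{eq:truth} holds for every placement $y'$ of $x'$.
\end{lemma}

\pf
Suppose that \eqref{eq:truth} fails. Then $g_i'>g_i$ by \eqref{eq:share}. Define
\[
A=\{j\in\theta:g_j\le g_i\},\qquad B=\{j\in\theta':g_j'\le g_i\}.
\]
The set $D=A\setminus B$ contains $i$. Let $R=\bigcup_{j\in A}S_j\setminus\bigcup_{j\in B}S_j'$, and fix a placement $y$ of $x$.

Under $y$, only users in $D$ have tasks on $R$. A user outside $A$ cannot block a user in $A$, and a user in $A\cap B$ requests no point of $R$. Under $y'$, no user in $D$ blocks a user in $B$. Hence the functions $y_j'$ for $j\in D\setminus\{i\}$ are supported on $R$, and so is the restriction of $\rho(d_i',d_i)y_i'$ to $S_i$.

Substitute these functions for the $y_j$ with $j\in D$. The result is a placement for $\theta$ in which every user in $D$ gains and nobody loses. This contradicts the Pareto optimality of $x$.
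\done

\begin{proposition}[Sufficiency]
\label{prop:suff}
$F^w(\theta)$ is the only balanced vector. The policy $F^w$ is Pareto optimal, envy-free, truthful, population monotonic, cloning invariant, and continuous.
\end{proposition}

\pf
Lemma~\ref{lem:compare} gives uniqueness when $\theta'=\theta$, population monotonicity when a user is added, and truthfulness when a report is changed. If $j$ blocks $i$, then $\rho(d_j,d_i)x_j\le g_j/w(d_i)\le x_i$, which gives envy-freeness. Summing over clones turns placements for $M\theta$ into placements for $\theta$. It follows that giving $x_i/M$ to each clone of $i$ is balanced for $M\theta$. Finally, $X(\theta^\epsilon)=(1-\epsilon)X(\theta)$, so $F^w(\theta^\epsilon)=(1-\epsilon)F^w(\theta)$.
\done

\section{The Characterization}
\label{sec:main}

In this section, we prove the converse of Proposition~\ref{prop:suff}.

\begin{theorem}[Characterization]
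\label{thm:main}
Let $F$ be a Pareto optimal, population monotonic, and cloning invariant policy that is truthful or envy-free. There is a share function $w$, unique up to a positive factor, such that $F=F^w$ on all open profiles. If $F$ is continuous, then $F=F^w$ on all profiles.
\end{theorem}

Fix such a policy $F$. Occupation and blocking in a profile $\theta$ now refer to the vector $F(\theta)$. The difficulty is to compare profiles that have no users in common. We do so by adding the same two users to both profiles and then removing everyone else. This yields one share function for each server class. We then show that these functions agree.

\subsection{Blocking}

The next lemma is our only use of truthfulness or envy-freeness.

\begin{lemma}
\label{lem:block}
If $j$ blocks $i$, then $\rho(d_j,d_i)\,x_j\le x_i$.
\end{lemma}

\pf
Let $y$ be a placement of $x$ with $\beta=y_j(S_i)>0$.

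{\em Case 1: $F$ is envy-free.} Choose $M\ge x_j/\beta$. In $M\theta$, divide each user's tasks under $y$ among its clones, so that one clone of $j$ runs entirely on $S_i$. A clone of $i$ does not envy it, so $x_i/M\ge\rho(d_j,d_i)x_j/M$.

{\em Case 2: $F$ is truthful.} For $M\ge2$, let one clone of $i$ in $M\theta$ report $(d_j,S_j)$, and count it as a clone of $j$. The resulting profile is contained in a profile $(M+1)\theta$, and each of its users belongs to a subprofile $(M-1)\theta$. By population monotonicity and cloning invariance, each clone of a user $u$ therefore has throughput in
\[
\big[\,x_u/(M+1),\ x_u/(M-1)\,\big].
\]
Summing over clones gives vectors $x^M\in X(\theta)$ that converge to $x$. For large $M$, we have $2x^M-x\in X(\theta)$. This is because each defining inequality of the polytope is either tight at $x$, and then holds by linearity, or slack at $x$, and then holds by convergence.

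Averaging $y$ with a placement of $2x^M-x$ gives a placement of $x^M$ in which $j$ has at least $\beta/2$ tasks on $S_i$. For large $M$, it can be divided among the clones so that the misreporting user runs entirely on $S_i$. Truthfulness gives $x_i/M\ge\rho(d_j,d_i)x_j/(M+1)$. Multiply by $M$ and let $M\to\infty$.
\done

In particular, all throughputs are positive. By Pareto optimality, a user with no tasks would be blocked by someone, contradicting the lemma.

\subsection{Probes}

A {\em probe} is an additional user $P$ with a report $(d,E\cup q)$, where $E$ and $q$ are disjoint intervals and nobody else requests any part of $E$. We call $q$ its {\em target} and $e=h(d,E)$ its {\em reserve}. By Pareto optimality, it always runs $e$ tasks on $E$. The rest of its throughput, which runs on $q$, is its {\em excess}. We write $\theta+P$ for the enlarged profile.

\begin{lemma}
\label{lem:probe}
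Let $x=F(\theta)$, and add a probe $P$ with demand $d$, target $q$, and reserve $e$.
\begin{enumerate}
\item[(a)] If $P$ has zero excess, then the other throughputs remain $x$. Each user still occupies every set that it occupied in $\theta$.
\item[(b)] If some user $i$ has $d_i=d$, $q\subseteq S_i$, and $x_i<e$, then $P$ has zero excess.
\item[(c)] If some user $j$ with $d_j=d$ and $x_j>e$ occupies $q$ in $\theta$, then $P$ has positive excess.
\end{enumerate}
\end{lemma}

\pf
(a) Population monotonicity gives $F(\theta+P)\le(x,e)$. Every placement of $x$ extends to a placement of $(x,e)$, so equality follows from Pareto optimality.

(b) Otherwise $P$ blocks $i$, whose throughput is at most $x_i<e$. This contradicts Lemma~\ref{lem:block}.

(c) Otherwise, by (a), $j$ blocks $P$ and has throughput $x_j>e$. This again contradicts Lemma~\ref{lem:block}.
\done

\subsection{A Share Function for Each Class}

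Fix a class $c$. A user whose demand vector is $c$ serves as a yardstick, since its tasks can fill an interval of this class with nothing left over.

\begin{lemma}
\label{lem:reversal}
Let $x=F(\theta)$ and $x'=F(\theta')$, and suppose that some interval is requested in neither profile. Let $q$ be an interval of class $c$ that lies within one cell of each profile. Assume that
\begin{itemize}
\item in $\theta$, a user $k$ with demand $c$ occupies $q$, and a user $i$ with demand $d$ requests $q$;
\item in $\theta'$, a user $j$ with demand $d$ occupies $q$, and a user $l$ with demand $c$ requests $q$.
\end{itemize}
Then $x_k/x_i\le x'_l/x'_j$.
\end{lemma}

\pf
Suppose instead that $x_i/x_j'<x_k/x_l'$. Replace the profiles by $M\theta$ and $M'\theta'$, with $M/M'$ strictly between these two numbers, and replace each of the four users by one of its clones. The hypotheses still hold, and we can now choose $u,u^+,v$ with
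\[
x_l'<u<u^+<x_k,\qquad x_i<v<x_j'.
\]
We take $M$ and $M'$ so large that three probes with these reserves fit into the unrequested interval.

Add to $\theta$ a probe $P^+$ with demand $c$, target $q$, and reserve $u^+$. By Lemma~\ref{lem:probe}(c), it has excess $\tau>0$ in $\sigma=\theta+P^+$. Choose an interval $q_0\subset q$ with $|q_0|<\min\{\tau,u^+-u\}$. Let $P$ and $Q$ be probes with target $q_0$, where $P$ has demand $c$ and reserve $u$, and $Q$ has demand $d$ and reserve $v$.

We claim that $P$ has excess $|q_0|$ in $\sigma+P$. Suppose that its excess is $t<|q_0|$.

{\em Case 1: $P^+$ has positive excess in $\sigma+P$.} The users of $\sigma$ consume at most $(|q|-t)c$ on $q$, and $q$ lies within one cell of $\sigma$. Pack the $t$ tasks of $P$ into a part of $q_0$ of length $t$, and spread all other tasks on $q$ evenly over the rest of $q$. This placement shows that $P^+$ blocks $P$. Since $u^+>u+|q_0|$, it contradicts Lemma~\ref{lem:block}.

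{\em Case 2: $P^+$ has zero excess in $\sigma+P$.} Start from a placement of $F(\sigma)$, and give $P$ exactly $|q_0|$ of the $\tau$ tasks that $P^+$ runs on $q$. Pack them into $q_0$, and spread the other tasks on $q$ evenly over $q\setminus q_0$. Compare the result with $F(\sigma+P)$. The users of $\theta$ do not lose, by population monotonicity. The probe $P^+$ keeps at least its reserve, and $P$ gains. This contradicts Pareto optimality and proves the claim.

The throughput of $i$ in $\sigma+P$ is still below $v$. By parts (a) and (b) of Lemma~\ref{lem:probe}, adding $Q$ changes no other throughput. Thus $P$ has excess $|q_0|$ in $\sigma+P+Q$.

Now consider $\theta'$. By part (b), applied to user $l$, the probe $P$ has zero excess in $\theta'+P$. By part (a), user $j$ keeps its throughput and still occupies $q_0$. By part (c), $Q$ has positive excess in $\theta'+P+Q$.

Remove all users except $P$ and $Q$ from the two profiles. The same two-user profile remains. By population monotonicity, $P$ has excess at least $|q_0|$ in it, and $Q$ has positive excess. This is infeasible, because $P$ alone exhausts $q_0$.
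\done

\begin{proposition}[One class]
\label{prop:class}
There is a share function $w_c$ with the following property. In every open profile, if $j$ blocks $i$ on class $c$, then $x_jw_c(d_j)\le x_iw_c(d_i)$.
\end{proposition}

\pf
Call an interval of class $c$ {\em short} if its length is less than $N_c/2$. For a constraint $T$ within the class, let $\pi(d,T)$ be the profile with two reports, $(c,T)$ and $(d,T)$. Both users have positive throughput, so both occupy $T$. Let $r(d,T)$ be the first throughput divided by the second.

Let $T$ and $T'$ be short intervals. Apply Lemma~\ref{lem:reversal} to $\pi(d,T)$ and $\pi(d,T\cup T')$ in both orders, with $q=T$. This gives $r(d,T)=r(d,T\cup T')$, and the same holds for $T'$. Hence $r(d,T)$ has a common value on all short intervals, which we call $w_c(d)$.

Now let $\theta$ be open, and let user $k$ have demand $c$. Any blocking on class $c$ takes place on some short interval $q$ within a cell. Comparing $\theta$ with $\pi(d_i,q)$ or $\pi(d_j,q)$ by Lemma~\ref{lem:reversal}, we obtain
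\begin{align}
k\text{ blocks }i\text{ on class }c&\ \Longrightarrow\ x_k\le x_iw_c(d_i),\label{eq:one}\\
j\text{ blocks }k\text{ on class }c&\ \Longrightarrow\ x_jw_c(d_j)\le x_k.\label{eq:two}
\end{align}

Next let $i$ and $j$ be arbitrary, and let $j$ occupy an interval $q\subseteq S_i$ of class $c$. Suppose that $x_iw_c(d_i)<e<x_jw_c(d_j)$ for some $e$. Add a probe with demand $c$, target $q$, and reserve $e$. By first cloning $\theta$ and scaling $e$, we may assume that the probe fits and that the profile remains open. If its excess is zero, then $j$ blocks it on class $c$ and keeps throughput $x_j$, contradicting \eqref{eq:two}. If its excess is positive, then it blocks $i$ on class $c$. The throughput of $i$ has not increased, so this contradicts \eqref{eq:one}.

It remains to check \eqref{eq:share}. Put two users with demands $d$ and $d'$ on the same short interval. They block each other, so their throughputs satisfy $xw_c(d)=x'w_c(d')$. Lemma~\ref{lem:block} gives $\rho(d',d)x'\le x$, and \eqref{eq:share} follows.
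\done

\subsection{Agreement across Classes}

\begin{proposition}[All classes]
\label{prop:agree}
For any two classes $c$ and $c'$, the functions $w_c$ and $w_{c'}$ are proportional.
\end{proposition}

\pf
Fix $d$, and define
\[
\gamma(b)=w_c(d)/w_c(b),\qquad\gamma'(b)=w_{c'}(d)/w_{c'}(b).
\]
It suffices to show that $\gamma(c)=\gamma'(c)$.

Consider an open profile in which user 1 has demand $b$ and user 2 has demand $d$. Each requests a private interval, and both request intervals $q$ of class $c$ and $q'$ of class $c'$. If $\gamma(b)\ne\gamma'(b)$, we can force $x_1/x_2$ to lie strictly between these numbers. To do so, choose the private intervals so that the ratio of their task counts lies in this range, and then make $q$ and $q'$ small enough. By Pareto optimality, neither $q$ nor $q'$ is idle.

{\em Case 1: $\gamma(c)<\gamma'(c)$.} Take $b=c$. By Proposition~\ref{prop:class}, only user 2 occupies $q$, and only user 1 occupies $q'$. Let $\mu=\max_rd_r/c_r$. Task counts $z_1,z_2$ fit on $q$ exactly when $z_1+\mu z_2\le|q|$. For a small $\epsilon>0$, move $\epsilon$ tasks of user 2 from $q$ to $q'$, and $\epsilon\mu$ tasks of user 1 from $q'$ to $q$. This preserves the constraint on $q$. It is feasible on $q'$ because $d\le\mu c$. Throughputs are unchanged, so user 1 occupies $q$, a contradiction.

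{\em Case 2: $\gamma(c)>\gamma'(c)$.} Let $\nu=\min_rd_r/c_r$, attained at $r^*$. Set $b_{r^*}=c_{r^*}$ and $b_r=(1-\delta)c_r$ for $r\ne r^*$. For small $\delta>0$ we still have $\gamma(b)>\gamma'(b)$. Now only user 1 occupies $q$, and only user 2 occupies $q'$. Move $\epsilon$ tasks of user 2 from $q'$ to $q$, and $\epsilon\nu$ tasks of user 1 from $q$ to $q'$. This is feasible on $q'$ because $\nu b\le d$. On $q$, the use of resource $r^*$ is unchanged, and every other resource was slack. For small $\epsilon$ we obtain a placement in which user 2 has tasks on $q$, a contradiction.
\done

{\bf Proof of Theorem~\ref{thm:main}:}
Let $w$ be any of the functions $w_c$. By Propositions~\ref{prop:class} and~\ref{prop:agree}, $F(\theta)$ is balanced for every open $\theta$. By Proposition~\ref{prop:suff}, it equals $F^w(\theta)$. Two users on a common short interval determine $w(d)/w(d')$, which gives uniqueness. Finally, every $\theta^\epsilon$ is open, so for continuous $F$ we have $F(\theta)=\lim_{\epsilon\to0}F^w(\theta^\epsilon)=F^w(\theta)$.
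\done

\subsection{DRFH and TSF}

Call a profile {\em unconstrained} if every user requests $\Omega$. Following \cite{DRFH}, resource $r$ is {\em globally dominant} for $d$ if it maximizes $d_r/\bar c_r$. {\em Bottleneck fairness} on unconstrained profiles requires that a resource that is globally dominant for all users be given to them in equal amounts.

\begin{corollary}
\label{cor:unique}
Among the continuous policies that satisfy the hypotheses of Theorem~\ref{thm:main},
\begin{enumerate}
\item[(a)] DRFH is the only one with bottleneck fairness on unconstrained profiles;
\item[(b)] TSF is the only one with sharing incentive on unconstrained profiles.
\end{enumerate}
\end{corollary}

\pf
The policy is some $F^w$, and all users of an unconstrained profile have equal shares.

(a) Every resource is globally dominant for the demand $\bar c$. Bottleneck fairness for two users with demands $d$ and $\bar c$ therefore gives $w(d)=w(\bar c)\max_rd_r/\bar c_r$. The converse is immediate.

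(b) Write $H(d)=h(d,\Omega)$. Take one user with demand $d$ and $n-1$ users with demand $d'$. The first receives at least $H(d)/n$, and each of the others at most $H(d')/(n-1)$. Letting $n\to\infty$ gives $w(d)H(d)\le w(d')H(d')$. By symmetry, $wH$ is constant. Conversely, the equal split is feasible and gives every user a TSF share of $1/n$, so TSF gives at least this much.
\done

\section{Analysis of Sharing Incentive}
\label{sec:si}

We now determine the best sharing ratio in the presence of constraints. Define the {\em heterogeneity} of the cloud by
\begin{equation}
\label{eq:K}
K=\min_{v\in\mathbb R^m_{>0}}\ \max_{c\in C}\ \frac{\max_rc_r/v_r}{\min_rc_r/v_r}.
\end{equation}
After taking logarithms, this is a linear program. We have $K=1$ exactly when all configurations are proportional. For a minimizer $v$, we call the max-min policy with $w(d)=\max_rd_r/v_r$ {\em centered DRFH}.

\begin{theorem}[Optimal sharing ratio]
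\label{thm:si}
For every cloud and every $n\ge2$, a policy $F$ that satisfies the hypotheses of Theorem~\ref{thm:main} has
\[
\alpha_n(F)\le\frac{n}{1+(n-1)K}.
\]
Centered DRFH attains this bound.
\end{theorem}

\pf
For a share function $w$, define
\[
K(w)=\max_{c\in C}\ \sup_d\ \frac{w(c)}{\rho(c,d)\,w(d)}\in[1,\infty].
\]
We first show that
\begin{equation}
\label{eq:ratio}
\alpha_n(F^w)=\frac{n}{1+(n-1)K(w)}.
\end{equation}

For the upper bound, put all users on one short interval $T$ of class $c$. Let user 1 have demand $c$, and let the others have demand $d$. Shares are equal, and feasibility requires $x_1+\sum_{j>1}x_j/\rho(c,d)\le|T|$. Thus
\[
x_1\Big(1+(n-1)\frac{w(c)}{\rho(c,d)w(d)}\Big)\le|T|=h(c,T).
\]
These profiles are open, so the bound also applies to every $F$ that agrees with $F^w$ on open profiles.

For the lower bound, assume $K(w)<\infty$. Fix a user $i$ and a placement $y$ of $F^w(\theta)$. At a point of $S_i$ in class $c$, user $j$ consumes at most a fraction $y_j/\rho(c,d_j)$ of each resource. By Pareto optimality, $y_i$ cannot be increased at this point. Since $\rho(c,d_i)w(d_i)\le w(c)$, we get
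\[
\rho(c,d_i)-y_i\le\sum_{j\ne i}y_j\frac{\rho(c,d_i)}{\rho(c,d_j)}
\le K(w)\sum_{j\ne i}y_j\frac{w(d_j)}{w(d_i)}.
\]
Integrate over $S_i$. Only users who block $i$ contribute, and their shares are at most $g_i$. Hence $h(d_i,S_i)-x_i\le(n-1)K(w)x_i$, which proves \eqref{eq:ratio}.

It remains to minimize $K(w)$. Let $p_r=\inf\{w(d):d_r=1\}$. The bundle $\rho(c,d)d$ equals $c_r$ in some coordinate $r$, so its share is at least $\min_rc_rp_r$. This value is approached by fixing $d_r=c_r$ for the minimizing $r$ and letting the other coordinates tend to zero. Therefore
\begin{equation}
\label{eq:Kw}
K(w)=\max_{c\in C}\frac{w(c)}{\min_rc_rp_r}.
\end{equation}
If some $p_r$ is zero, then $K(w)=\infty$. Otherwise, use $w(c)\ge\max_rc_rp_r$ and take $v_r=1/p_r$ in \eqref{eq:K} to obtain $K(w)\ge K$. For centered DRFH, $p_r=1/v_r$, and \eqref{eq:Kw} equals $K$.
\done

Thus these policies can provide full sharing incentive under constraints only when all servers have proportional capacities. Equation \eqref{eq:Kw} also compares DRFH with TSF. Both have $p_r=1/\bar c_r$, and the share function of TSF is pointwise at least that of DRFH. Although TSF provides sharing incentive on unconstrained profiles, its worst-case ratio under constraints is never better than that of DRFH.

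\section{Practical Considerations}
\label{sec:prac}

In this section, we remove the structural assumptions from the bound on sharing incentive, and we evaluate the guarantees on a real set of configurations.

\subsection{Mechanisms That Control Placement}

A scheduler may choose placements deliberately. We define a {\em mechanism} as a map from $n$-user profiles to placements. It is truthful if \eqref{eq:truth} holds for the placement it returns, and its sharing ratio is defined as before.

Theorem~\ref{thm:main} does not extend to mechanisms. With one resource, splitting each server evenly among the users who request it meets the corresponding hypotheses, but is not max-min fair. However, the bound of Theorem~\ref{thm:si} survives in the worst case, up to a factor of 4. The next result needs neither population monotonicity nor cloning invariance, and it uses only constraints made of whole servers.

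\begin{theorem}[General mechanisms]
\label{thm:general}
Let $n\ge2$, $K>1$, and
\[
\alpha>\frac{n}{1+\lceil n/4\rceil K}.
\]
There is a cloud with four resources, $2n-1$ servers, and heterogeneity $K$ on which no truthful and Pareto optimal mechanism has sharing ratio at least $\alpha$.
\end{theorem}

\pf
Let $s=\lceil n/4\rceil$, and choose $\eta>0$ with
\begin{equation}
\label{eq:eta}
\alpha(1+sK)/n>1+s\eta.
\end{equation}
Divide the users into $n_1=\lfloor n/2\rfloor$ {\em left} users and $n_2=\lceil n/2\rceil$ {\em right} users. The cloud has a server $A_i$ for each left user $i$, a server $B_j$ for each right user $j$, and servers $Q_1,\dots,Q_{n-1}$. Their capacities are
\[
A:K(1,1,K,K),\quad B:K(K,K,1,1),\quad Q:\eta(K,1,K,1).
\]
The vector $v=(1,1,1,1)$ gives the value $K$ in \eqref{eq:K}. For any $v$, classes $A$ and $B$ give at least $Kv_1/v_3$ and $Kv_3/v_1$. The heterogeneity is therefore exactly $K$.

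Left users have demand $d=(K,K,1,1/K)$, and right users have demand $(1,1/K,K,K)$. The two sides are symmetric under exchanging resources $(1,2)$ with $(3,4)$. Each user requests its own server and one of the $Q$ servers, which we call its {\em label}.

Suppose that a mechanism as in the statement exists. Fix a left user $i$, and give distinct labels to the other $n-1$ users. Say that $i$ {\em beats} a right user $j$ if, when $i$ takes the label of $j$, its throughput exceeds $1+\eta/(K+1/K)$.

{\em Step 1: Every set $J$ of $s$ right users contains one that $i$ beats.} Let $i$ report the demand $\hat d=(K,K,1,1/\sqrt K)$, and let it request $A_i$ together with all servers requested by $J$. Alone, it could run one task on $A_i$ and $K$ tasks on each $B_j$. Its throughput is therefore at least $\alpha(1+sK)/n$. It runs exactly one task on $A_i$, by Pareto optimality, and fewer than $\eta$ tasks on each $Q$ server. By \eqref{eq:eta}, it has tasks on $B_j$ for some $j\in J$.

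Let $Q$ be the label of $j$. Only $i$ and $j$ request $B_j$ and $Q$. Task counts $a$ of user $i$ and $b$ of user $j$ fit on $B_j$ exactly when $a+Kb\le K$. They fit on $Q$ exactly when
\begin{equation}
\label{eq:Q}
Ka+b/K\le\eta,\qquad a/\sqrt K+Kb\le\eta.
\end{equation}

Let $a$ and $b$ now be the actual counts on $Q$. We claim that the first inequality in \eqref{eq:Q} is tight. Suppose that it is slack. If $b=0$, then the second is slack too, and $a$ can be increased. If $b>0$, replace $\epsilon$ tasks of $i$ on $B_j$ by $\epsilon/K$ tasks of $j$. On $Q$, replace $\epsilon/K$ tasks of $j$ by $\epsilon\sqrt K$ tasks of $i$. For small $\epsilon$ this is feasible, benefits $i$, and leaves $j$ unchanged. Both cases contradict Pareto optimality.

Eliminating $b$ from \eqref{eq:Q} now gives
\[
a\ge\eta\,\frac{1-K^{-2}}{K-K^{-5/2}}>\eta\,\frac{1-K^{-2}}{K-K^{-3}}=\frac{\eta}{K+1/K}.
\]
If the true report of $i$ is $(d,A_i\cup Q)$, this misreport yields $1+a$ usable tasks, since $\rho(\hat d,d)=1$. By truthfulness, $i$ beats $j$. The same argument applies with the sides exchanged.

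{\em Step 2: Two users beat each other in one profile.} Consider all labelings in which one left user and one right user share a label, and every other user has a label of its own. Choose such a labeling uniformly at random, and let $(i,j)$ be the pair.

Condition on the identity of $i$ and on the labels of all other users. This fixes the set of right users that $i$ beats, while $j$ is uniform among the $n_2$ right users. By Step 1, $i$ fails to beat $j$ with probability at most $(s-1)/n_2$. Likewise, $j$ fails to beat $i$ with probability at most $(s-1)/n_1$. Since $s-1\le(n-1)/4$ and $n_1n_2\ge(n^2-1)/4$, these probabilities sum to at most $n/(n+1)<1$.

Hence there is a labeling in which both users beat each other. Each runs at most one task on its own server, so each runs more than $\eta/(K+1/K)$ tasks on their common label. Together they need more than $\eta$ units of resource 2 there, a contradiction.
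\done

The threshold in Theorem~\ref{thm:general} is less than $4/K$. Centered DRFH, with any rule for placement, is a truthful and Pareto optimal mechanism whose ratio is at least $1/K$. It is therefore within a factor of 4 of the best worst-case ratio among all such mechanisms, and it matches that ratio when $n=2$.

\subsection{The Google Cluster}

With two resources, $K$ is the square root of the quotient of the largest and smallest memory-to-CPU ratios. For the Google cluster tabulated in \cite{DRFH}, these ratios are $1.94$ and $0.06$, so $K\approx5.69$. The cluster as a whole has ratio about $0.889$, which gives $K(w)\approx14.8$ for DRFH. For large $n$, changing the reference server thus raises the guaranteed fraction of the equal split from about $0.067$ to about $0.176$. These are worst-case figures, and they are determined by the rare extreme configurations.

\section{Concluding Remarks}
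\label{sec:conclusion}

We have shown that, under placement constraints, the properties of DRFH together with cloning invariance determine a policy up to its share function. This holds on all open profiles, and everywhere for continuous policies. The characterization gives the exact best sharing ratio of these policies on every cloud. Truthfulness and Pareto optimality alone force a loss of the same order in the worst case.

Three questions remain open. We do not know whether continuity can be dropped from the last part of Theorem~\ref{thm:main}. For general mechanisms and $n\ge3$, our bounds differ by a factor of up to 4. Finally, Theorem~\ref{thm:general} uses four resources, and deliberate placement might achieve more when there are only two or three.

\begin{thebibliography}{99}

\bibitem{DRF} A.~Ghodsi, M.~Zaharia, B.~Hindman, A.~Konwinski, S.~Shenker, and I.~Stoica, ``Dominant resource fairness: Fair allocation of multiple resource types,'' in {\em Proc. USENIX NSDI}, 2011.

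\bibitem{Choosy} A.~Ghodsi, M.~Zaharia, S.~Shenker, and I.~Stoica, ``Choosy: Max-min fair sharing for datacenter jobs with constraints,'' in {\em Proc. ACM EuroSys}, 2013.

\bibitem{DRFH} W.~Wang, B.~Li, and B.~Liang, ``Dominant resource fairness in cloud computing systems with heterogeneous servers,'' in {\em Proc. IEEE INFOCOM}, 2014; arXiv:1308.0083.

\bibitem{TSF} W.~Wang, B.~Li, B.~Liang, and J.~Li, ``Multi-resource fair sharing for datacenter jobs with placement constraints,'' in {\em Proc. ACM/IEEE SC}, 2016.

\bibitem{PSDSF} J.~Khamse-Ashari, I.~Lambadaris, G.~Kesidis, B.~Urgaonkar, and Y.~Zhao, ``Per-server dominant-share fairness (PS-DSF): A multi-resource fair allocation mechanism for heterogeneous servers,'' arXiv:1611.00404.

\bibitem{VDS} J.~Khamse-Ashari, I.~Lambadaris, G.~Kesidis, B.~Urgaonkar, and Y.~Zhao, ``An efficient and fair multi-resource allocation mechanism for heterogeneous servers,'' arXiv:1712.10114.

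\bibitem{LiXue} J.~Li and J.~Xue, ``Egalitarian division under Leontief preferences,'' {\em Economic Theory}, vol.~54, 2013.

\bibitem{Thomson} W.~Thomson, ``Problems of fair division and the egalitarian solution,'' {\em J. Economic Theory}, vol.~31, 1983.

\bibitem{Varian} H.~R. Varian, ``Equity, envy, and efficiency,'' {\em J. Economic Theory}, vol.~9, 1974.

\bibitem{Bei} X.~Bei, Z.~Li, and J.~Luo, ``Fair and efficient multi-resource allocation for cloud computing,'' arXiv:2210.05237.

\bibitem{LouLuo} Y.~Lou and J.~Luo, ``The price of strategyproofness in fair multi-resource allocation for cloud computing,'' arXiv:2609.38034.

\bibitem{CDRF} E.~Friedman, A.~Ghodsi, and C.-A. Psomas, ``Strategyproof allocation of discrete jobs on multiple machines,'' in {\em Proc. ACM EC}, 2014.

\bibitem{BM} A.~Bogomolnaia and H.~Moulin, ``Random matching under dichotomous preferences,'' {\em Econometrica}, vol.~72, 2004.

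\bibitem{KPS} D.~Kurokawa, A.~D. Procaccia, and N.~Shah, ``Leximin allocations in the real world,'' in {\em Proc. ACM EC}, 2015.

\bibitem{AzizYe} H.~Aziz and C.~Ye, ``Cake cutting algorithms for piecewise constant and piecewise uniform valuations,'' in {\em Proc. WINE}, 2014.

\bibitem{Barman} S.~Barman, I.~Caragiannis, and S.~Shyam, ``Existence and computation of fair allocations under constraints,'' arXiv:2603.00411.

\bibitem{CGG} R.~Cole, V.~Gkatzelis, and G.~Goel, ``Mechanism design for fair division,'' in {\em Proc. ACM EC}, 2013; arXiv:1212.1522.

\end{thebibliography}

\end{document}
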